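# TMPG: OPTIMAL RATES FOR MULTI-AGENT POLICY GRADIENT AGAINST MOVING BYZANTINE ATTACKERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When cooperating agents have different private losses, Byzantine attackers are known to force an error floor. The proofs of this fact keep the same agents compromised forever. We determine what can be learned when the attackers must move, so that each of the $M$ agents is compromised at most a fraction $\rho$ of the elapsed time. We assume neither similar losses nor an honest majority in any round. With exact honest reports, the best squared gradient norm of the team loss after $K$ rounds has order $1/K$ if $\rho<1/M$, order $1/\sqrt K$ if $\rho=1/M$, and order $1/\log K$ if $1/M<\rho<1/2$. It does not decay if $\rho\ge1/2$. For periodic attack budgets we find the minimax rate, and attain it with a temporal-median policy gradient method (TMPG). The lower bounds on these decay rates hold for all protocols with polynomial communication.

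## 1. INTRODUCTION

In cooperative multi-agent reinforcement learning (RL), $M$ agents with private losses seek one policy that minimizes the team loss. Cao and Lai [1] studied this problem when up to $q<M/2$ agents are Byzantine and the Byzantine set can change between iterations. Their method takes the geometric median of the agents' policy gradients. Its guarantee is an $O(1/K)$ term plus a residual that includes the distance from each agent's gradient to the team gradient. When the losses differ, sampling more trajectories does not remove this residual.

Much is known about such residuals. Exact optimization is impossible unless the losses are redundant [2, 3]. Under a bound on gradient dissimilarity there is an error floor whose order is known [4, 5, 6]. However, these lower bounds use agents that are never honest. The model of [1] suggests another question, because its objective counts every agent and its attackers move. *If every agent is honest most of the time, can the team reach an exact stationary point, and how fast?*

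Moving attackers go back to [7]. In optimization, [8] treats identically distributed data and a limited number of identity changes, and [9] treats failures that follow a Markov chain. In coding theory, Hoza and Schulman [10] give each link its own error budget. They show that efficient black-box simulation of arbitrary protocols tolerates an error rate inversely proportional to the number of parties that a chain of messages can visit. None of these works gives the optimal learning rate for different losses and adversarial movement.

We answer the question with three results. Let the losses be $\ell$-smooth, let $\Delta$ bound the initial suboptimality, and put $\beta=\min\{q/M,\rho\}$.

First, suppose that each agent can be attacked in $\tau=\rho W$ rounds of every period of $W$ rounds, where $1/M\le\rho<1/2$. For gradient noise of variance $\sigma^2$, the minimax squared gradient norm has order

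$$\frac{(1+\beta\tau)\,\ell\Delta}{K}+\beta\sigma^2$$

under the conditions of Theorem 3. There is no heterogeneity term. Simply repeating each query would slow learning by a factor $\tau$ instead of $1+\beta\tau$.

Second, for every individual attack schedule, one number determines the quality of the best list of candidate policies, up to a factor $O(M)$. It is the number of disjoint time intervals in which every agent is honest at least once (Theorem 4).

Third, if only the fraction of elapsed time is limited, the optimal rate has four phases (Theorem 5).

| Attacked fraction | $\rho<1/M$ | $\rho=1/M$ | $1/M<\rho<1/2$ | $\rho\ge1/2$ |
|---|---|---|---|---|
| Squared gradient norm | $1/K$ | $1/\sqrt K$ | $1/\log K$ | $1$ |

Thus exact convergence is possible up to $\rho=1/2$, but a single moving attacker makes it exponentially slow once $\rho>1/M$.

Our method builds on temporal aggregation and normalization [9] and on clipping around a reference gradient [11, 12]. Our list protocol follows the idea of growing a tree of candidates in interactive coding [13]. The lower bound combines chain functions [14], pointer chasing [15], and the idea of spending per-party budgets in turn [10]. Usual bounds on the number of rounds restrict the algorithm to an oracle or to certain local operations [14, 16]. We remove this restriction with a new loss construction, in which agents veto false chains without increasing the order of their smoothness constant.

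## 2. MODEL

The agents share a Markov decision process and a policy with parameter $\theta\in\mathbb R^d$. Agent $m$ has the expected discounted loss $L_m(\theta)=\mathbb E\sum_t\gamma^tl_m(s_t,a_t)$. Starting from $\theta^0=0$, the controller seeks a stationary point of

$$L(\theta)=\frac1M\sum_{m=1}^ML_m(\theta).$$

A *gradient protocol* operates as in [1]. In round $k=1,\dots,K$, the controller broadcasts $\theta^k$, and each agent draws a fresh estimate $\nabla L_m(\theta^k)+\xi_m^k$. The attacker sees the history and these estimates. It then chooses a set $\mathcal B_k$ of at most $q$ agents and replaces their messages arbitrarily. We allow any $1\le q\le M$. The sequence $(\mathcal B_k)$ is the *schedule*, and it is hidden from the controller. We consider two limits on it.

- **Periodic budget.** There are $S$ known disjoint periods, of lengths $W_1,\dots,W_S\ge W$. Each agent is attacked in at most $\rho W_i$ rounds of period $i$.
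- **Long-run budget.** For every $k$, each agent is attacked in at most $\rho k+1$ of the first $k$ rounds.

We also consider *general protocols*. Here each agent knows its function $L_m$ exactly, and everyone sees all messages of earlier rounds. Messages consist of symbols, in a format set by the controller. A symbol is either a bit computed in any way, or the exact pair $(L_m(\theta),\nabla L_m(\theta))$ at a point named by the controller. Computation, randomization and broadcasts are free.

The *size* of a general protocol is the total number of symbols sent by the agents. The protocol is *polynomial* if, for fixed $M$, its size and its number of output points are polynomial in $K$ and $d$. A noiseless gradient protocol has size $KM$.

The *error* of a protocol with output $\hat\theta$ is the supremum of $(\mathbb E\|\nabla L(\hat\theta)\|)^2$ over dimensions, admissible losses and noise, and admissible attacks. We write

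$$\beta=\min\{q/M,\rho\},\qquad\delta=1/2-\rho,$$

and use $c,C$ for positive absolute constants.

## 3. ALGORITHM

TMPG compares each agent with its own past reports. From time to time, the controller holds the policy fixed for so long that every agent is honest in most of the rounds. A geometric median over time then gives a reliable anchor for each agent's gradient. By smoothness, the anchors limit the damage of a lie while the policy stays nearby.

Algorithm 1 is stated for a periodic budget. Its parameters are

$$E=\max\Big\{1,\Big\lfloor\frac1{8\rho}\Big\rfloor\Big\},\qquad R=\sqrt{\frac{\Delta}{\ell SE(\beta+E/W)}},\qquad\lambda=\ell R+\frac{\sigma}{\sqrt\beta}.$$

**Algorithm 1** Temporal-median policy gradient (TMPG)

> For each period $i$, set $P=\lfloor W_i/E\rfloor$, $J=\lfloor\delta P/2\rfloor$ and $\eta=R/J$. Run the following epoch $E$ times, and ignore unused rounds.
>
> 1. **Audit.** Broadcast the current $\theta$ for $P-J$ rounds. Let $a_m$ be a geometric median of agent $m$'s reports in these rounds.
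> 2. **Descent.** In each of the next $J$ rounds, broadcast $\theta$ and project agent $m$'s report onto the ball of radius $\lambda$ around $a_m$. Let $g$ be the average of the projections. If $g\ne0$, set $\theta\leftarrow\theta-\eta g/\|g\|$.
>
> Output the point broadcast in a random descent round, chosen with probability proportional to its stepsize $\eta$.

We use the following standard property of the geometric median.

**Lemma 1.** *Let $a$ minimize $\sum_{i=1}^A\|y_i-a\|$, and let $I$ contain more than $A/2$ of the indices. For every $z$,*

$$\|a-z\|\le\frac{2}{2|I|-A}\sum_{i\in I}\|y_i-z\|.$$

*Proof.* The difference $\|y_i-a\|-\|y_i-z\|$ is at least $\|a-z\|-2\|y_i-z\|$ for $i\in I$, and at least $-\|a-z\|$ otherwise. These differences sum to at most zero. ∎

## 4. CONVERGENCE ANALYSIS

Losses and noise are admissible if they satisfy two assumptions.

**Assumption 1.** *Each $\nabla L_m$ is $\ell$-Lipschitz, and $L(0)-\inf L\le\Delta$.*

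**Assumption 2.** *Given the past, $\xi_1^k,\dots,\xi_M^k$ are independent, have mean zero, and satisfy $\mathbb E\|\xi_m^k\|^2\le\sigma^2$.*

The boundedness conditions of [1] imply both for the truncated objective, with $\sigma^2=O(1/N)$ when each agent samples its own $N$ trajectories; see [17]. Nothing is assumed about the differences between agents. Note that $\|\nabla L(0)\|^2\le2\ell\Delta$, so error $2\ell\Delta$ is trivial.

Throughout this section the budget is periodic, and

$$1/M\le\rho<1/2,\qquad W\ge\max\{1/\rho,\,2/\delta\}.\tag{1}$$

**Lemma 2.** *In period $i$ we have $J\ge\delta W_i/(8E)$. An audit at $\bar\theta$ gives $\mathbb E\|a_m-\nabla L_m(\bar\theta)\|^2\le16\sigma^2/\delta^2$.*

*Proof.* If $E=1$, then $P=W_i$. If $E\ge2$, then $\rho\le1/16$, $P\ge8$, and $P\ge W_i/(2E)\ge4\rho W_i$. In both cases $\delta P/2\ge1$, so $J\ge\delta P/4\ge\delta W_i/(8E)$.

In both cases we also have $\rho W_i\le(1-\delta)P/2$. Among the $A=P-J$ audit rounds, an agent's honest rounds therefore outnumber its attacked rounds by at least $\delta P-J\ge\delta A/2$. Lemma 1 gives

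$$\|a_m-\nabla L_m(\bar\theta)\|\le\frac4{\delta A}\sum_k\|\xi_m^k\|,$$

where the sum runs over all audit rounds. Minkowski's inequality completes the proof. ∎

**Lemma 3.** *In a descent round $k$,*

$$\mathbb E\|g-\nabla L(\theta^k)\|\le\frac{8\sigma\sqrt\beta}{\delta^2}+\frac{2\lambda}{M}\,\mathbb E|\mathcal B_k|.$$

*Proof.* Let $y_m=\nabla L_m(\theta^k)+\xi_m^k$. The average of the $y_m$ has expected error at most $\sigma/\sqrt M\le\sigma\sqrt\beta$.

The point $\theta^k$ is within $R$ of the last audit point $\bar\theta$. Hence $\|y_m-a_m\|\le\ell R+Z_m$, where

$$Z_m=\|\xi_m^k\|+\|a_m-\nabla L_m(\bar\theta)\|,\qquad\mathbb EZ_m^2\le25\sigma^2/\delta^2.$$

If $\sigma=0$, projection does not move $y_m$. Otherwise, with $\nu=\sigma/\sqrt\beta$, it moves $y_m$ by at most $(Z_m-\nu)_+\le Z_m^2/(4\nu)$. This has mean at most $7\sigma\sqrt\beta/\delta^2$.

Finally, replacing $y_m$ by a false report changes its projection by at most $2\lambda$. ∎

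**Theorem 1.** *Under Assumptions 1 and 2 and condition (1), the error of TMPG is at most*

$$\frac C{\delta^4}\left[\frac{\ell\Delta}S\Big(\beta\rho+\frac1W\Big)+\beta\sigma^2\right].$$

*Proof.* As in [18], we use $\langle\nabla L,g/\|g\|\rangle\ge\|\nabla L\|-2\|g-\nabla L\|$. A descent step from $\theta$ to $\theta'$ therefore satisfies

$$\eta\|\nabla L(\theta)\|\le L(\theta)-L(\theta')+2\eta\|g-\nabla L(\theta)\|+\ell\eta^2/2.$$

This also holds when $g=0$.

The stepsizes sum to $SER$ and are constant within a period. By Lemma 2, the average of $|\mathcal B_k|/M$ over the descent rounds of period $i$ is at most

$$\min\{q/M,\ \rho W_i/(EJ)\}\le8\beta/\delta.$$

Summing over all steps and applying Lemma 3 gives

$$\mathbb E\|\nabla L(\hat\theta)\|\le\frac\Delta{SER}+\frac{4\ell RE}{\delta W}+\frac{16\sigma\sqrt\beta}{\delta^2}+\frac{32\beta\lambda}\delta.$$

Substitute $R$ and $\lambda$, use $E\ge1/(16\rho)$, and square. ∎

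The bound holds even if all agents are attacked together in some rounds.

## 5. LOWER BOUND

In this section, attacked agents simply send zeros. Fix a schedule and list its $KM$ messages round by round, in any order within each round. A *blackout sequence* cuts this list into $n$ consecutive phases and names groups $G_1,\dots,G_n$ such that:

- each group has $b$ agents, and any two groups are equal or disjoint;
- phase $i$ contains no honest message from $G_i$.

We may assume $G_i\ne G_{i+1}$, since merging phases only strengthens the bound below.

We construct losses that are hard for protocols of size at most $B\ge1$. Let $Q=(64n^3B)^2$ and $[Q]=\{1,\dots,Q\}$. Draw independent uniformly random tables $p_1,\dots,p_n:[Q]\to[Q]$, and give $p_i$ to $G_i$. Put $j_0=1$ and $j_i=p_i(j_{i-1})$.

The string $(j_1,\dots,j_i)$ is *true*, and the other strings in $[Q]^i$ are *false*. For $s\in[Q]^i$, set $s_0=1$, and for $i<n$ let $s^+=(s,p_{i+1}(s_i))$. A group $G$ *rejects* $s$ if $s_t\ne p_t(s_{t-1})$ for some $t\le i$ with $G_t=G$. A string is false exactly when some group rejects it.

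Assign a unit vector $v_s\in\mathbb R^D$ to each string, so that distinct strings of equal length have inner product at most $1/8$. Hoeffding's inequality and greedy selection from $\{\pm D^{-1/2}\}^D$ allow $D=\lceil128n\ln Q\rceil$.

Fix two smooth nondecreasing functions:

- $\psi$ equals $0$ on $(-\infty,3/4]$ and $1$ on $[7/8,\infty)$;
- $h$ takes values in $[0,4]$, with $h'\le1$ everywhere, $h'=1$ on $[-1,1]$, and $h'=0$ outside $[-2,2]$.

Define the gates

$$\omega_s(y)=8\langle v_s,y\rangle-7\|y\|,\qquad\Gamma_s(y)=\psi(\omega_s(y)).$$

The gate of the empty string is identically $1$. Call $s$ *active* at $y$ if $\omega_s(y)\ge3/4$. An inactive gate vanishes near $y$. If $s$ is active, then, with $\hat y=y/\|y\|$,

$$\|y\|\ge3/4,\qquad\|\hat y-v_s\|<1/2.\tag{2}$$

Distinct code vectors are more than $1$ apart, so at most one string of each length is active at $y$.

For $x=(x_1,\dots,x_n)\in(\mathbb R^D)^n$ and a group $G$, let

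$$\phi_G(x)=4\sum_{i=1}^n\ \sum_{\substack{s\in[Q]^i\\G\text{ rejects }s}}\Gamma_s(x_i)\ -\sum_{i:\,G_i=G}\ \sum_{s\in[Q]^{i-1}}\Gamma_s(x_{i-1})\,h(\langle v_{s^+},x_i\rangle).$$

The second sum pulls each block toward the continuation of the string in the previous block. The first sum is the veto, which stops false strings from sustaining themselves. The function $\phi_G$ depends only on the tables of $G$.

By (2), the gates have uniformly bounded first and second derivatives. The Hessian of $\phi_G$ is thus block tridiagonal with bounded blocks, and its norm is at most an absolute constant. Summing over the distinct groups, put

$$\Phi(x)=\tfrac12\|x\|^2+\sum_G\phi_G(x).$$

Then $\Phi(0)\le0$ and $\Phi\ge-4n$.

**Lemma 4.** *If $\|\nabla\Phi(x)\|\le\epsilon_0=1/136$, then the true string of length $n$ is active at $x_n$.*

*Proof.* We show by induction that the true gate equals $1$ at $x_i$. Assume this for $i-1$; it is trivial for $i=1$. Write $y=x_i$, and let $v$ be the code vector of the true string of length $i$. The gradient in block $i$ is

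$$w=y-h'(\langle v,y\rangle)\,v+\sum_{s\in[Q]^i}\kappa_s\nabla\Gamma_s(y),$$

where

$$\kappa_s=4\,\#\{G:G\text{ rejects }s\}-h(\langle v_{s^+},x_{i+1}\rangle).$$

The $h$ term in $\kappa_s$ is absent when $i=n$. Thus $\kappa_s\ge0$ for false strings and $\kappa_s\le0$ for the true string.

Suppose that a false string $s$ is active. Since $\omega_s$ is positively homogeneous, $\langle\nabla\Gamma_s(y),y\rangle=\psi'(\omega_s(y))\,\omega_s(y)\ge0$. By (2), $\langle v,\hat y\rangle\le1/8+1/2$. Hence $\langle w,\hat y\rangle\ge3/4-5/8>\epsilon_0$, a contradiction.

So only the true gate can contribute, and

$$w=y-h'(\langle v,y\rangle)\,v-\mu(8v-7\hat y)$$

for some $\mu\ge0$, with the last term absent if $y=0$. This has the form $a_1y-a_2v$ with $a_1\ge1$ and $a_2\ge0$. Therefore $\|y-tv\|\le\epsilon_0$ for some $t\ge0$.

If $\|y\|\le1$, then $h'=1$ and $\|w\|\ge1+\mu-\|y\|$. In all cases, then, $\|y\|\ge1-\epsilon_0$ and $t\ge1-2\epsilon_0$. The function $\omega$ of the true string is $15$-Lipschitz and equals $t$ at $tv$. Its value at $y$ is at least $1-17\epsilon_0=7/8$, so its gate equals $1$. ∎

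Let $f_m(x)=\frac b{2M}\|x\|^2+\phi_G(x)$ for $m\in G$, omitting $\phi_G$ for agents in no group. Each $f_m$ is $C_0$-smooth for an absolute constant $C_0$, and their average is $(b/M)\Phi$. Set

$$L_m(\theta)=\frac{\ell r^2}{C_0}f_m(\theta/r),\qquad r^2=\frac{C_0M\Delta}{4\ell bn}.\tag{3}$$

These losses satisfy Assumption 1. They are the losses of a one-step control problem whose action is $\theta$.

**Lemma 5.** *On the losses (3), a general protocol of size at most $B$ that lists at most $B$ guesses includes $j_n$ with probability at most $1/2$.*

*Proof.* Fix the protocol's random coins. An agent's value and gradient at a known point are determined by one rejection bit and one table entry per block. Record these data in the transcript in place of the pair. Every symbol then has at most $(2Q)^n$ possible values.

Let $Y_i$ consist of the transcript through phase $i$ and the pointers $j_1,\dots,j_{i-1}$. Its entropy satisfies $H(Y_i)\le2nB\ln(2Q)$. Fixing $Y_i$ imposes a separate condition on each group's tables, so the groups' inputs are independent given $Y_i$.

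Let $D_i$ be the expected total variation distance from the law of $j_i$ given $Y_i$ to the uniform law. Since $G_1$ sends nothing honest in phase 1, $D_1=0$. Let $T(Y_i,j)\in[0,1]$ be the distance from the law of $p_{i+1}(j)$ given $Y_i$ to the uniform law.

Given $Y_i$, both $j_i$ and the messages of phase $i+1$ depend only on the inputs of groups other than $G_{i+1}$. Revealing them leaves the law of $p_{i+1}$ unchanged. Hence

$$D_{i+1}=\mathbb E\,T(Y_i,j_i)\le D_i+\frac1Q\sum_{j=1}^Q\mathbb E\,T(Y_i,j)\le D_i+\sqrt{\frac{H(Y_i)}{2Q}}.$$

The last step uses Pinsker's and Jensen's inequalities. It also uses $\sum_jI(p_{i+1}(j);Y_i)\le H(Y_i)$, which holds because the table entries are independent.

Since $\ln(2Q)\le2\sqrt Q$, we get $D_n^2\le2n^3B/\sqrt Q=1/32$. The list is determined by $Y_n$, so it contains $j_n$ with probability at most $B/Q+D_n<1/2$. ∎

**Theorem 2.** *Suppose that a schedule has a blackout sequence with $n$ phases and groups of size $b$, and let $d\ge Cn^2\ln(2nB)$. Consider any general protocol of size at most $B$ that outputs at most $B$ points. There are losses satisfying Assumption 1 for which, with probability at least $1/2$, every output satisfies*

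$$\|\nabla L(\hat\theta)\|^2\ge c\,\frac bM\cdot\frac{\ell\Delta}n.$$

*Proof.* Use (3), leaving extra coordinates unused. Then

$$\|\nabla L(\theta)\|^2=\frac{b\,\ell\Delta}{4C_0Mn}\,\|\nabla\Phi(\theta/r)\|^2.$$

For each output $\theta$, guess the last letter of the string active in the last block of $\theta/r$, if there is one. By Lemma 4, the guess is $j_n$ whenever $\|\nabla\Phi(\theta/r)\|\le\epsilon_0$. Apply Lemma 5 and average over the tables. ∎

The required dimension grows only logarithmically with $B$. The theorem therefore applies to every polynomial protocol in a sufficiently large dimension.

## 6. OPTIMAL RATES

We begin with equal periods.

**Theorem 3.** *Let the $K$ rounds be divided into periods of length $W$, with an integer budget $\tau\ge1$ per agent and period. Suppose that $W\ge2\tau+4$ and $\rho=\tau/W\ge1/M$. Suppose also that $\sigma=0$ or $\min\{q,\tau\}\ge\log_2(4MK)$. Up to factors depending only on $\delta$, the smallest error of a gradient protocol is*

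$$\min\left\{\ell\Delta,\ \frac{(1+\beta\tau)\,\ell\Delta}K+\beta\sigma^2\right\}.$$

*Every polynomial general protocol has error at least $c(1+\beta\tau)\ell\Delta/K$.*

*Proof.* The upper bound follows from Theorem 1 with $S=K/W$, or from returning $0$. We prove the lower bound term by term.

*The term $\ell\Delta/K$.* Take two disjoint groups $G,G'$ of size $\lfloor M/2\rfloor$, and no attacks. In each round, list the messages from outside $G$ first and those from $G$ last. These form two phases, with groups $G$ and $G'$ respectively. Apply Theorem 2 with $n=2K$.

*The term $\beta\tau\ell\Delta/K$.* Take $u=\lceil1/\rho\rceil\le M$ disjoint groups of size $b=\min\{q,\lfloor M/u\rfloor\}\ge\beta M/4$. In every period, silence them in turn for at most $\tau$ rounds each. Apply Theorem 2 with $n=uK/W\le2K/\tau$.

*The noise term.* Let $\sigma>0$, $p=\beta/6$ and $z=\min\{\sigma\sqrt p,\sqrt{2\ell\Delta}\}$. Fix a unit vector $e$. Give all agents the loss $\frac\ell2\|\theta\|^2\pm z\langle e,\theta\rangle$, with a common sign. An honest report is $\ell\theta\pm(z/p)Xe$, where $X$ is a fresh Bernoulli$(p)$ variable. Both assumptions hold.

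The attacker replaces each report having $X=1$ by $\ell\theta$ whenever its budgets allow. Binomial tail bounds show that it ever fails to do so with probability at most $K2^{-q}+MK2^{-\tau}\le1/2$. Otherwise the two signs give the same transcript. Their gradients differ by $2z$ everywhere, so one sign has $\mathbb E\|\nabla L(\hat\theta)\|\ge z/2$. ∎

For fixed $W$ and $\sigma=0$, this is exact $O(1/K)$ convergence with arbitrary heterogeneity. For a single period, $W=K$, a floor of order $\beta\rho\ell\Delta$ remains.

We next consider an arbitrary schedule. A *roll call* is an interval of rounds in which every agent is honest at least once. Let $\Lambda$ be the largest number of disjoint roll calls in the $K$ rounds.

**Theorem 4.** *Let $M\ge2$.*

*(a) One polynomial general protocol, which does not know the schedule, always outputs a list containing a point with $\|\nabla L\|^2\le2\ell\Delta/(\Lambda+1)$.*

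*(b) For every schedule and polynomial general protocol, there is an instance on which, with probability at least $1/2$, all outputs have $\|\nabla L\|^2\ge c\,\ell\Delta/(M(\Lambda+1))$.*

*Proof.* (a) Keep a growing list, starting with $\mathcal P_1=\{0\}$. In round $k$, every agent reports its value and gradient at all points of $\mathcal P_k$. Then, for each tuple of rounds $(k_1,\dots,k_M)$ with maximum $k$, do the following.

1. Treat agent $m$'s report from round $k_m$ as true.
2. Select the point of $\mathcal P_{\min_mk_m}$ with the smallest reported team loss.
3. Add to the list the result of a gradient step of size $1/\ell$ from that point, using the reported team gradient.

The final list has at most $1+K^M$ points. Let $\epsilon$ be its smallest true gradient norm.

A roll call $[j,k]$ contains a tuple of honest reports. Hence the smallest true loss in $\mathcal P_{k+1}$ is at least $\epsilon^2/(2\ell)$ below that in $\mathcal P_j$. The best final point is still at least $\epsilon^2/(2\ell)$ above $\inf L$. Thus $(\Lambda+1)\epsilon^2\le2\ell\Delta$.

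(b) Starting from round 1, repeatedly cut off the shortest initial roll call. In each of these, some agent is honest only in the last round. List its message last. The roll call without this message is a phase whose group is that agent. The message itself is a phase whose group is any other single agent.

Some agent is never honest in the leftover rounds, which form one more phase. Apply Theorem 2 with $b=1$ and $n\le2\Lambda+1$. ∎

So, for producing a list, undetected lies cost no more rounds than silence, up to a factor $O(M)$.

**Theorem 5.** *Fix $M\ge3$, $q\ge1$ and $\rho\ge0$, and impose the long-run budget. As $K\to\infty$, the optimal error of polynomial general protocols has order*

$$\ell\Delta\cdot\begin{cases}1/K,&\rho<1/M,\\ 1/\sqrt K,&\rho=1/M,\\ 1/\ln K,&1/M<\rho<1/2,\\ 1,&\rho\ge1/2.\end{cases}$$

*In the third case, TMPG with exact gradients attains it. If $2/M\le\rho<1/2$, the optimal error for large $K$ is $\beta\rho\,\ell\Delta/\ln K$, up to factors depending only on $\delta$.*

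*Proof.* For $\rho\le1/M$, run the protocol of Theorem 4(a) for $K_0=\lfloor K/4\rfloor$ rounds. In every remaining round, request reports on the whole list. Each agent is attacked at most $K/3+1<3K/8$ times when $K>24$. A majority vote over time therefore recovers every gradient, and we output the point with the smallest gradient norm. For the first two upper bounds, it remains to count the roll calls in the first $K_0$ rounds.

*Case $\rho<1/M$.* At least $(1-M\rho)K_0-M$ of these rounds have no attacker, and each is a roll call. The matching lower bound is the attack-free bound in the proof of Theorem 3.

*Case $\rho=1/M$.* If at least $\sqrt K$ of these rounds have no attacker, there are enough roll calls. Otherwise, let $N_m(k)$ count the attacks on agent $m$ through round $k\le K_0$. We have $\sum_mN_m(k)\ge k-\sqrt K$, while each term is at most $k/M+1$. Therefore

$$k/M-\sqrt K-M+1\le N_m(k)\le k/M+1.$$

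In an interval of length $w$, each agent is thus attacked at most $w/M+\sqrt K+M$ times. Every interval longer than $2(\sqrt K+M)$ is a roll call, which gives $\Omega(\sqrt K)$ disjoint ones.

For the lower bound, leave the first $t=\lceil\sqrt K\rceil$ rounds unattacked. Then silence single agents cyclically, for $\lceil t/M\rceil$ rounds each. For $k\ge t$ we have $N_m(k)\le(k-t)/M+\lceil t/M\rceil\le k/M+1$, so the budget holds. Split each unattacked round into two phases as before, now with single-agent groups. Theorem 2 applies with $b=1$ and $n=O(M\sqrt K)$.

*Case $1/M<\rho<1/2$.* Use the periods $(k_{i-1},k_i]$, where $k_i=\lceil\sqrt K\rceil\lceil4/\delta\rceil^i\le K$. For large $K$, their number is at least $c\ln K/\ln(5/\delta)$, and their lengths are at least $\sqrt K$. Each agent's attacked fraction in a period is at most

$$\frac{\rho k_i+1}{(1-\delta/4)k_i}\le\rho(1+\delta)\le\frac12-\frac\delta2.$$

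Theorem 1, with $\rho(1+\delta)$ in place of $\rho$, bounds the error by $\beta\rho\ell\Delta/\ln K$ times a factor depending only on $\delta$.

For the lower bound, take $u>1/\rho$ disjoint groups of size $b\le q$. When a phase ends at time $k$, starting with $k=0$, choose the group silenced least so far. Silence it for the next $1+\lfloor(\rho-1/u)k\rfloor$ rounds. Its count was at most $k/u$, so it stays at most $\rho k+1$.

Each phase after the first multiplies the elapsed time by at least $1+\rho-1/u$. Hence

$$n\le2+\frac{2\ln K}{\rho-1/u}.$$

With $u=M$ and $b=1$, Theorem 2 gives the order $1/\ln K$. If $\rho\ge2/M$, take $u=\lceil2/\rho\rceil$ and $b=\min\{q,\lfloor M/u\rfloor\}\ge\beta M/6$. This gives the lower bound $c\beta\rho\ell\Delta/\ln K$.

*Case $\rho\ge1/2$.* Give every agent the loss $\frac\ell2\|\theta\|^2$, and add $\pm M\sqrt{2\ell\Delta}\,\langle e,\theta\rangle$ to that of agent 1. This agent answers according to the plus sign in odd rounds and the minus sign in even rounds. Either sign is consistent with the budget, and the transcripts coincide. The two team gradients differ by $2\sqrt{2\ell\Delta}$ everywhere. The error is therefore at least $2\ell\Delta$, which returning $0$ attains. ∎

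For $2/M\le\rho<1/2$ and small $\epsilon$, reaching gradient norm $\epsilon$ thus takes $\exp(\Theta(\beta\rho\ell\Delta/\epsilon^2))$ rounds.

## 7. CONCLUSION

We have determined the optimal rate of cooperative learning with arbitrary private losses when Byzantine attackers have limited time on each agent. Under a long-run budget, exact convergence is possible precisely when $\rho<1/2$, and it keeps the attack-free order precisely when $\rho<1/M$. Under periodic budgets, medians over time with clipped normalized steps attain the minimax rate.

The results concern stationary points. The lower bounds apply to the class defined by Assumptions 1 and 2 in high dimension, so special policy classes may allow faster rates. The optimal rates for $\rho\le1/M$ in Theorem 5 use loss values and messages longer than one gradient.
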